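\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mdet}{m^*_{\mathrm{det}}}

\title{A Competitive Algorithm for Agnostic Active Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To fit a linear model from few function evaluations, it is nearly optimal to sample from the Christoffel function of the model. For nonlinear models, finding a nearly optimal sampling method is an open problem. Any method that fixes its queries in advance can be exponentially worse than an adaptive one, even for sparse regression in an orthonormal basis.

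We give an adaptive algorithm that is competitive with the best one for every class $F$ of real-valued functions. Suppose some algorithm gets within a factor $C$ of the least squared error in $F$ using $m^*$ queries. Then ours gets within a factor $O(C)$ using $O(m^*\log|F|)$ queries and polynomial time. The labels are arbitrary and unbounded, and the noise level is unknown. If $C$ is constant and the failure probability is at most $1/|F|$, the logarithm disappears and we use $O(m^*)$ queries. An extra factor of $\mathrm{poly}(C/\gamma)$ in queries improves the approximation to $(1+\gamma)C$. The proof builds on the technique that \citet{PZ23} introduced for binary classification.
\end{abstract}

\section{Introduction}

When each evaluation of a function costs an experiment or a simulation, it matters where the evaluations are made. For a $d$-dimensional linear model, we know where to make them. Sampling $O(d\log d)$ points from the Christoffel function, also known as the leverage scores, gives nearly the best fit in the model \citep{CM17}. A more careful choice gets within a factor $1+\gamma$ from $O(d/\gamma)$ points \citep{CP19}.

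Here we study the same task for an arbitrary model. The input is a finite domain $X$, a distribution $\D_X$ on it, and a class $F$ of $N$ functions $f:X\to\R$. An unknown \emph{labeling} assigns to each $x$ a real random variable $Y_x$ of finite variance, and a query to $x$ returns an independent copy of $Y_x$. Put
\[
\err(f):=\E_{x\sim\D_X}\E\big[(f(x)-Y_x)^2\big],\qquad \eta:=\min_{f\in F}\err(f).
\]
Given $C\ge1$ and $\eps\ge0$, we want an $\hat f\in F$ with $\err(\hat f)\le C\eta+\eps$. Nothing is promised about $\eta$, and $\eps=0$ is allowed. Our query bounds do not depend on $|X|$, and infinite classes are handled by passing to a cover.

The main general-purpose method samples from the \emph{generalized Christoffel function}
\begin{equation}\label{eq:chr}
\kappa(x):=\max_{f\ne g\in F}\frac{(f(x)-g(x))^2}{\norm{f-g}^2},
\end{equation}
with sample bounds proportional to its total mass \citep{EST22,ACD23}. These are only upper bounds. The survey of \citet{Adc25} lists among its open problems whether they are near-optimal. It notes that this is unknown even for sparse regression, and that less is known for more complicated classes. Some classes, such as a single spike at an unknown location, need far more queries than their number of parameters. So the meaningful standard is the best algorithm for the class at hand. Is there one efficient sampling method that meets this standard on every class?

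\paragraph{Our Results.}
We show that there is. An algorithm \emph{solves} $(F,C,\eps,\delta)$ with $m$ queries if, on every labeling, it makes at most $m$ queries and with probability at least $1-\delta$ returns an $\hat f\in F$ with $\err(\hat f)\le C\eta+\eps$. Let $m^*(F,C,\eps,\delta)$ be the least such $m$ over all randomized adaptive algorithms, with no limit on computation. Let $\mdet\le m^*$ be the same quantity when only deterministic labelings, that is, functions $y:X\to\R$, need to be handled. Throughout, $\delta\le1/100$. Our benchmark is
\[
\mu:=\min\left\{\mdet\Big(F,C,\eps,\frac1{100}\Big),\ \ m^*(F,C,\eps,\delta)\cdot\frac{\log(2C)}{\log(1/\delta)}\right\}.
\]

\begin{theorem}[Competitive Bound]\label{thm:main}
There is an absolute constant $c_1$ such that Algorithm~\ref{alg:main} solves $(F,c_1C,c_1\eps,\delta)$ with
\[
O\Big(\mu\log\frac N\delta\Big)
\]
queries. It uses $O(\log\frac N\delta)$ rounds of adaptivity and time polynomial in $N$, $|X|$ and $\log\frac1\delta$.
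\end{theorem}

The first term of $\mu$ gives a competitive ratio of $O(\log\frac N\delta)$ for every $C$, even against algorithms that only handle deterministic labels. The second gives the ratio
\[
O\Big(\log(2C)\Big(1+\frac{\log N}{\log(1/\delta)}\Big)\Big),
\]
which is \emph{constant} when $C=O(1)$ and $\delta\le N^{-\Omega(1)}$.

The loss of $c_1$ matters if one wants an approximation factor close to $1$. It can be made arbitrarily small.

\begin{theorem}[Sharp Approximation Factor]\label{thm:sharp}
For every $\gamma\in(0,1]$, Algorithm~\ref{alg:refine} solves $(F,(1+2\gamma)C,(1+2\gamma)\eps,\delta)$ with
\[
O\Big((C/\gamma)^7\,(\mu+1)\log\frac N\delta\Big)
\]
queries, in time polynomial in $N$, $|X|$, $\log\frac1\delta$ and $C/\gamma$.
\end{theorem}

For $\delta\le1/N$, the ratio in Theorem~\ref{thm:main} is $O(\log(2C))$. An efficient algorithm cannot improve on this in general.

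\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $c>0$ for which the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No polynomial-time algorithm, given $F$ and $C$ with $\eps=0$ and $\delta=\frac1{100N}$, always achieves a finite approximation factor with at most $c\log(2C)\cdot m^*(F,C,0,\delta)$ queries.
\end{theorem}

\paragraph{Extension.}
The analysis also identifies what takes the place of \eqref{eq:chr} when queries are adaptive. Theorem~\ref{thm:char} gives a geometric parameter $K$, the \emph{clipped Christoffel number}. For constant $C$, factor $C$ requires $\Omega(K\log\frac1\delta)$ queries, while $O(K\log\frac N\delta)$ queries suffice for factor $c_1C$. At high confidence, this determines the query complexity of every class up to constants in the number of queries and in the error.

\subsection{Related Work}

The closest work is that of \citet{PZ23}, who gave an $O(\log|H|)$-competitive algorithm for agnostic binary classification over a class $H$, given a bound on the noise. Their key step is to run the optimal algorithm on the majority labels of the current posterior. This reveals an informative query distribution that is too spread out for the noise to corrupt. They combine it with multiplicative weights and a final comparison among a few candidates. We use this plan, whose noiseless form goes back to \citet{Heg95} and \citet{Das04}. The new issues are that real labels have no majority value and that no scale is given.

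\citet{ZPN25} adapted the method to logistic regression, with a bound polynomial in the optimal query complexity and the dimension. They assume that the true conditional mean lies in the class and measure the distance to it, so their guarantee is not comparable to ours. Decision-estimation coefficients \citep{FKQR21,CR25} give upper and lower bounds for very general interactive problems. We do not know how to derive from them an efficient relative-error algorithm for unbounded labels.

Other results concern particular nonlinear classes, such as single-index models \citep{GTX24,LT25} and a ReLU under the Gaussian distribution \citep{DKM26}. For an arbitrary finite class and deterministic labels, \citet{HNS25} get a factor $1+\gamma$ with $\widetilde O(N/\mathrm{poly}(\gamma))$ queries. This is nearly optimal for the worst class of size $N$, but exponentially too large for many others.

Several of our tools are borrowed. Measuring progress on pairs of hypotheses is the idea of the splitting index \citep{Das05} and its average version \citep{TD17}. Using only part of each difference $f-g$ is in the spirit of the small-ball method \citep{Men15}. We also use multiplicative weights for game playing \citep{FS99}, median-of-means tournaments \citep{LM20}, selection by smallest heavy balls \citep{HS16}, and an energy decrement argument as in \citet{FK99}. The $\log\frac1\delta$ in our lower bound comes from a change of measure of the kind used for mean estimation \citep{DLLO16}. Theorem~\ref{thm:lower} adapts the set cover reduction of \citet{PZ23}.

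\paragraph{Non-adaptive sampling.}
Christoffel sampling chooses all its points before seeing a label. No method of that kind can be competitive, even for $1$-sparse regression.

\begin{example}\label{ex:sparse}
Let $n$ be a power of two, and let $\D_X$ be uniform on two blocks of $n$ points. Let $h_1,\dots,h_n$ be the Hadamard basis on the first block, with entries $\pm n^{-1/2}$. Let $e_1,\dots,e_n$ be the standard basis on the second. The vectors $\varphi_i^\pm=(h_i\pm e_i)/\sqrt2$ form an orthonormal basis of $\R^{2n}$. Take $\eps=0$ and $F=\{t\varphi_i^\pm: i\le n,\ t\in\mathcal T\}$, where $\mathcal T$ is a finite set of nonzero coefficients.
\end{example}

If the labels are $t\varphi_i^\pm$ with a random index and sign, then only the $i$th point of the second block reveals the sign. So every non-adaptive method needs $\Omega(n)$ queries, for any $C$. An adaptive method can first learn $i$ from the first block. Corollary~\ref{cor:examples} shows that $O(\log\frac{n|\mathcal T|}\delta)$ adaptive queries give a constant factor on all labelings.

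\paragraph{Future Work.}
Our running time is polynomial in $N$, and hence typically exponential in the number of parameters of a model. At constant $\delta$ the overhead $\log N$ also grows with the number of parameters, so specialized methods remain better for linear classes. We do not know whether that overhead is necessary at constant $\delta$. We have not optimized the constants or the exponent in Theorem~\ref{thm:sharp}.

\section{Algorithm Overview}\label{sec:overview}

Multiply $f(x)$ and $Y_x$ by $\sqrt{\D_X(x)}$. From now on $F\subset\R^X$, the norm is Euclidean, and $\err(f)=\sum_x\E(f(x)-Y_x)^2$. Let $f^*\in F$ have error $\eta$, and let $B(f,r)=\{g\in F:\norm{f-g}\le r\}$. A \emph{design} is a function $q:X\to[0,\infty)$. We write $q(E)=\sum_{x\in E}q(x)$ and call $q(X)$ the \emph{mass} of $q$.

The algorithm keeps a distribution $\lambda$ over $F$. In each round it uses one batch of queries to compare many pairs of functions, and it moves weight away from the losers.

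\paragraph{Two functions.}
To compare $f$ with $g$, sample $x$ in proportion to $(f(x)-g(x))^2$ and see which of them is nearer to the label. If $f$ loses at $x$, then its squared error there is at least $\frac14(f(x)-g(x))^2$. So $f^*$ wins most votes against any $g$ with $\norm{f^*-g}^2\gg\eta$. This needs no bound on the labels and no knowledge of $\eta$.

\paragraph{Many functions: clipping.}
The Christoffel function dominates all of these densities at once, which is wasteful in two ways. A round only has to compare a constant fraction of the pairs drawn from $\lambda$. Also, for a factor $O(C)$ it is enough to see about a $1/C$ share of each difference.

Call a pair $(f,g)$ \emph{close} if $\norm{f-g}^2\le100\eps$. In particular $(f,f)$ is close. For every other pair, define
\[
Z_{fg}(x):=400C\cdot\frac{(f(x)-g(x))^2}{\norm{f-g}^2},\qquad
\sigma_q(f,g):=\sum_x\min\{Z_{fg}(x),q(x)\}.
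\]
Such a pair is \emph{covered} by $q$ if $\sigma_q(f,g)\ge1$. A pair is \emph{resolved} if it is close or covered. The design $q$ is \emph{good} for $\lambda$ if two independent draws from $\lambda$ form a resolved pair with probability at least $1/200$.

Given independent points $x_1,\dots,x_k\sim q/q(X)$ with labels $y_1,\dots,y_k$, each covered pair holds the vote
\begin{equation}\label{eq:vote}
V_{fg}:=\sum_{i=1}^k\frac{\min\{Z_{fg}(x_i),q(x_i)\}}{q(x_i)}\,\sign\big(|g(x_i)-y_i|-|f(x_i)-y_i|\big).
\end{equation}
We say that $f$ \emph{loses to} $g$ if the pair is close, or if it is covered and $V_{fg}\le0$. The votes are reliable once $k$ is a large multiple of $q(X)$, so a round costs $O(q(X))$ queries. Our main lemma bounds this cost.

\begin{lemma}[Connection to OPT]\label{lem:opt}
For every distribution $\lambda$ over $F$, a good design of mass $O(\mu)$ can be computed in polynomial time, without knowing $\mu$. Moreover, $\mu=\Omega(1)$ if some pair in $F$ is not close.
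\end{lemma}

The design takes $q(x)$ to be an upper quantile of what the unresolved pairs can gain at $x$. Suppose that it resolves almost no pairs, and let $z$ be the pointwise median of $\lambda$. Then for a typical $f$, the difference $f-z$ is a sum of two parts. The first is small enough for an adversary to erase. The second consists of spikes, and any fixed query is unlikely to hit one. So the optimal algorithm sees only the values of $z$, and cannot locate $f$.

\paragraph{Handling an unknown scale.}
The distribution $\lambda$ may concentrate in a tiny ball far from $f^*$. The design then focuses on differences much smaller than the noise. \citet{PZ23} deal with this by capping heavy balls, whose radius they set from the known noise level.

Normalizing each pair by its own distance makes that unnecessary. Whatever the design, $f^*$ rarely loses to a distant function. But every resolved pair has a loser, so the total weight falls by a constant factor in each round. The weight of $f^*$ cannot exceed the total, so $f^*$ must often lose to nearby functions. Hence the average of the distributions $\lambda$ puts constant mass near $f^*$. This leaves $O(1)$ candidates, which we compare directly.

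\begin{algorithm}[t]
\caption{Competitive Active Regression}\label{alg:main}
\begin{algorithmic}
\State If all pairs are close, return any $f\in F$.
\Statex \textbf{Stage 1: Reweight by pairwise votes}
\State $w_1(f)\gets1$ for all $f\in F$
\For{$t=1,\dots,T=\lceil3200\ln(2N/\delta)\rceil$}
\State Normalize $w_t$ to a distribution $\lambda_t$, and compute a good design $q$ for it (Lemma~\ref{lem:opt}).
\State If $q(X)\ge1$, query $k=\lceil25600\,q(X)\rceil$ points from $q/q(X)$ and hold the votes \eqref{eq:vote}.
\State $\ell_t(f)\gets\lambda_t(\{g: f\text{ loses to }g\})$ and $w_{t+1}(f)\gets w_t(f)(1-\ell_t(f)/2)$ for all $f$
\EndFor
\Statex \textbf{Stage 2: Choose among the heavy balls}
\State $\bar\lambda\gets\frac1T\sum_{t\le T}\lambda_t$ and $\rho(f)\gets\min\{r:\bar\lambda(B(f,r))\ge1/1600\}$ for all $f$
\State Scan $F$ by increasing $\rho$. Keep $f$ if $B(f,\rho(f))$ is disjoint from the balls of those kept so far.
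\State \Return the kept function selected by Lemma~\ref{lem:select}, with failure probability $\delta/2$.
\end{algorithmic}
\end{algorithm}

A design of mass less than $1$ covers no pair, which is why Algorithm~\ref{alg:main} makes no queries in that case.

\paragraph{Sharpening the factor.}
For Theorem~\ref{thm:sharp} we maintain a guess $z\in\R^X$ of the mean label $\bar y$, starting from the output of Algorithm~\ref{alg:main}. Running the optimal algorithm on $z$ shows that a cheap certificate exists. It is a family of linear tests, all estimable from one design of small mass. If $\bar y-z$ passes them, then the function of $F$ nearest to $z$ is a valid answer. If a test fails, it gives a direction in which to improve $z$. The initial error is $O(C\eta+\eps)$, so this happens only $O(C^2/\gamma^2)$ times.

\paragraph{Remark 1:}
Let $F$ be an infinite bounded class, with $\eta$ defined as an infimum, and let $\eps>0$. Take a cover $F'\subset F$ of radius $\gamma\sqrt{\eps/C}$. Rounding $f$ to $f'\in F'$ gives $\err(f')\le(1+\gamma)\err(f)+2\gamma\eps/C$. So an algorithm for $(F,C,\eps,\delta)$ yields one for $(F',(1+\gamma)C,(1+3\gamma)\eps,\delta)$. Also, the least error $\eta'$ in $F'$ has $C\eta'\le(1+\gamma)C\eta+2\gamma\eps$. Theorems~\ref{thm:main} and~\ref{thm:sharp} therefore hold for $F$ with $N=|F'|$, after adjusting constants.

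\paragraph{Remark 2:}
The running times of our algorithms count arithmetic operations on real numbers. Algorithm~\ref{alg:refine} also solves one linear program of polynomial size in each round.

\paragraph{A Characterization of the Query Complexity.}
Define the \emph{clipped Christoffel number}
\[
K=K(F,C,\eps):=\max\Big\{1,\ \sup_\lambda\ \min\{q(X): q\text{ is good for }\lambda\}\Big\}.
\]
The design $\kappa$ of \eqref{eq:chr} resolves every pair, so $K\le\kappa(X)$. Unlike $\kappa(X)$, the number $K$ also gives a lower bound.

\begin{theorem}\label{thm:char}
If some pair in $F$ is not close, then $\mdet(F,C,\eps,\frac1{100})=\Omega(K)$ and
\[
m^*(F,C,\eps,\delta)=\Omega\Big(K\,\frac{\log(1/\delta)}{\log(2C)}\Big),\qquad
m^*(F,c_1C,c_1\eps,\delta)=O\Big(K\log\frac N\delta\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:examples}
For all $C\ge1$ and $\eps=0$, the following hold.
\begin{enumerate}
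\item The class of Example~\ref{ex:sparse} has $K\le2$, whereas $\kappa(X)\ge n$.
\item Suppose $F$ is totally ordered pointwise, as are the translates of a step or of a ReLU. Let $\Gamma$ be the ratio of its largest and smallest nonzero distances. Then $K=O(\log(2\Gamma))$, for every $\D_X$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Since $\varphi_i^+-\varphi_i^-=\sqrt2e_i$, we have $\kappa=1$ on the second block. Now fix $\lambda$, and write $u=(f-g)/\norm{f-g}$ for $f\ne g$.

Suppose some index $i$ has probability at least $1/2$, and take $q=h_i^2+e_i^2$. If $f\neq g$ both have index $i$, then $u^2\le q$, so the pair is covered. Thus pairs are resolved with probability at least $1/4$.

Otherwise $f$ and $g$ have different indices with probability at least $1/2$. In that case $u^2$ has mass $1/2$ on the first block and is at most $1/n$ there. So the design equal to $2/n$ on the first block covers the pair.

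(2) Let $z\in F$ be a median of $\lambda$ in the order, so that $f\le z\le g$ with probability at least $1/4$. Group the nonzero vectors $g-z\ge0$ by $\lfloor\log_2\norm{g-z}\rfloor$, and take the pointwise smallest vector $u$ of each group. Do the same for the nonzero vectors $z-f\ge0$. Let $q$ be the sum of $u^2/\norm u^2$ over these $O(\log(2\Gamma))$ vectors.

Take $f\le z\le g$ with $f\ne g$, and by symmetry suppose $\norm{g-z}\ge\norm{z-f}$. The vector $u$ from the group of $g-z$ satisfies $0\le u\le g-f$ and $\norm{g-f}\le4\norm u$. Hence $Z_{fg}\ge u^2/\norm u^2$, and the pair is covered.
\end{proof}

\section{Proof of Lemma~\ref{lem:opt}}

The optimal algorithm enters our proofs only through the next lemma. For $\xi\in(0,1]$, put
\[
M_\xi:=\min\left\{\mdet\Big(F,C,\eps,\frac1{100}\Big),\ \ m^*(F,C,\eps,\delta)\cdot\frac{\ln(200C/\xi)}{\ln(1/\delta)}\right\}.
\]
Then $M_\xi=O(\mu\log\frac2\xi)$. Also $M_\xi\le|X|$, because a deterministic labeling can be read in full.

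\begin{lemma}[Reference run]\label{lem:ref}
For every $z\in\R^X$ there are a random $A\in F$ and a design $q_0$ of mass at most $M_\xi$ such that, for all $y\in\R^X$ and $h\in F$,
\begin{equation}\label{eq:ref}
\Pr\Big[\norm{A-y}^2>C\norm{h-y}^2+\eps+\xi\big(\norm{h-z}^2+\eps\big)\Big]\le\frac1{100}+q_0(\{x:y(x)\ne z(x)\}).
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal algorithm for whichever term attains the minimum in $M_\xi$. Run it on the deterministic labeling $z$. Let $A$ be its output, and let $\nu(x)$ be its expected number of queries to $x$. Given $y$ and $h$, let $E=\{x:y(x)\ne z(x)\}$, and let $H$ be the number of queries that this run makes in $E$. Thus $\E H=\nu(E)$. Call an output \emph{bad} if it satisfies the strict inequality in \eqref{eq:ref}.

For the first term, set $q_0=\nu$. A bad output is incorrect for the labeling $y$. With the same random seed, the runs on $y$ and $z$ coincide when $H=0$. So $\Pr[A\text{ is bad}]\le\frac1{100}+\nu(E)$.

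For the second term, set
\[
\pi=\frac{\xi}{2C}\le\frac12,\qquad j=\Big\lfloor\frac{\ln(1/(100\delta))}{\ln(1/\pi)}\Big\rfloor\ge0,\qquad q_0=\frac{\nu}{j+1}.
\]
We have $(j+1)\ln(100/\pi)\ge\ln100+(j+1)\ln(1/\pi)\ge\ln(1/\delta)$, so $q_0(X)\le M_\xi$.

Consider the labeling in which $Y_x=z(x)$ with probability $\pi$ and $Y_x=y(x)$ otherwise. Under it, $\err(f)=(1-\pi)\norm{f-y}^2+\pi\norm{f-z}^2$. A correct output $a$ has $\err(a)\le C\err(h)+\eps$, and hence
\[
\norm{a-y}^2\le C\norm{h-y}^2+\eps+\frac\pi{1-\pi}\big(C\norm{h-z}^2+\eps\big).
\]
Since $\frac{\pi}{1-\pi}\le\xi/C$, every bad output is incorrect for this labeling. For a fixed seed, the run on this labeling coincides with the run on $z$ with probability $\pi^H$. Therefore
\[
\Pr[A\text{ is bad and }H\le j]\le\delta\pi^{-j}\le\frac1{100}.
\]
Finally, $\Pr[H\ge j+1]\le q_0(E)$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
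Take $\xi=1/100$ and write $M=M_\xi=O(\mu)$. Probabilities over $f$ and $g$ refer to independent draws from $\lambda$.

\paragraph{Constructing the design.}
Fix $\theta\in(0,1]$ and process the points of $X$ in any order. For a pair that is not close, let $\sigma_{fg}$ be the sum of $\min\{Z_{fg},q\}$ over the points processed so far. At the point $x$, put
\[
T_{fg}=\min\{Z_{fg}(x),(1-\sigma_{fg})_+\},\qquad q(x)=\min\{t\ge0:\Pr[T_{fg}>t]\le\theta\},
\]
where $T_{fg}=\sigma_{fg}=0$ for close pairs. The resulting design satisfies
\begin{equation}\label{eq:greedy}
q(X)\le\frac1\theta,\qquad \Pr\big[(f,g)\text{ is unresolved and }Z_{fg}(x)>q(x)\big]\le\theta\quad\text{for all }x.
\end{equation}
Indeed, if $q(x)>0$ then $\Pr[T_{fg}\ge q(x)]\ge\theta$. So processing $x$ increases $\E\min\{\sigma_{fg},1\}$ by $\E\min\{T_{fg},q(x)\}\ge\theta q(x)$. These increases sum to at most $1$, which proves the first claim. For the second, a pair that ends unresolved and has $Z_{fg}(x)>q(x)$ had $\sigma_{fg}+q(x)<1$ when $x$ was processed. Thus it had $T_{fg}>q(x)$.

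We will show that $q$ is good whenever $\theta M\le1/50$. The algorithm tries $\theta=1,\frac12,\frac14,\dots$ and returns the first good design. If it stops at $\theta=1$, then $q=0$. Otherwise $2\theta$ failed, so $q(X)\le1/\theta<100M$. As $M\le|X|$, this takes polynomial time.

\paragraph{Comparing with the median.}
Suppose that $\theta M\le1/50$ and that $q$ is not good. Call $f$ \emph{typical} if $\Pr_g[(f,g)\text{ is resolved}]\le1/20$. By Markov's inequality, $f$ is typical with probability at least $0.9$. Let $R_f$ be the least radius with $\lambda(B(f,R_f))\ge0.8$. For typical $f$, the set
\[
G_f=\{g\in B(f,R_f):(f,g)\text{ is unresolved}\}
\]
has probability at least $3/4$. Unresolved pairs are not close, so $R_f^2>100\eps$. In particular $R_f>0$.

Let $z(x)$ be a median of $g(x)$ for $g\sim\lambda$. For typical $f$, define
\[
U_f(x)=400C\cdot\frac{(f(x)-z(x))^2}{R_f^2},\qquad E_f=\{x:U_f(x)>q(x)\}.
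\]
At each $x$, we have $|f(x)-g(x)|\ge|f(x)-z(x)|$ with probability at least $1/2$ over $g$. So with probability at least $1/4$, both $g\in G_f$ and $Z_{fg}(x)\ge U_f(x)$. It follows that every nondecreasing function $\psi\ge0$ satisfies
\begin{equation}\label{eq:dom}
\psi(U_f(x))\le4\E_g\big[\one_{g\in G_f}\,\psi(Z_{fg}(x))\big].
\end{equation}
We apply \eqref{eq:dom} three times.
\begin{enumerate}
\item[(i)] Taking $\psi(t)=t$ and summing over $x$ gives $\norm{f-z}^2\le4R_f^2$.
\item[(ii)] Taking $\psi(t)=\min\{t,q(x)\}$ and summing over $x$ gives $\sum_{x\notin E_f}U_f(x)\le4$, since $\sigma_q(f,g)<1$ for $g\in G_f$.
\item[(iii)] Taking $\psi(t)=\one_{t>q(x)}$, averaging over $f$ and using \eqref{eq:greedy} gives $\Pr_f[f\text{ is typical and }x\in E_f]\le4\theta$ for each $x$.
\end{enumerate}

\paragraph{The adversary.}
For typical $f$, let $y_f$ equal $f$ on $E_f$ and $z$ elsewhere. By (ii), $\norm{f-y_f}^2\le R_f^2/(100C)$. Take $A$ and $q_0$ from Lemma~\ref{lem:ref} for $z$, and apply \eqref{eq:ref} with $y=y_f$ and $h=f$. By (i) and $\eps<R_f^2/100$, the threshold in \eqref{eq:ref} is at most
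\[
(0.01+0.01+0.0401)R_f^2\le R_f^2/16.
\]
So, except with probability $0.01+q_0(E_f)$,
\[
\norm{A-f}\le\norm{A-y_f}+\norm{y_f-f}\le0.35R_f.
\]
Now draw $f\sim\lambda$ independently of $A$. By (iii), $\E[\one_{f\text{ typical}}\,q_0(E_f)]\le4\theta M\le0.08$. Thus $f$ is typical and $\norm{A-f}\le0.35R_f$ with probability at least $0.9-0.01-0.08=0.81$.

Fix a value $a$ of $A$ for which the set $S$ of such $f$ has $\lambda(S)\ge0.81$. Let $f$ be the member of $S$ farthest from $a$. Then $S\subseteq B(f,0.7R_f)$, which contradicts the minimality of $R_f>0$. So $q$ is good.

\paragraph{The bound $\mu=\Omega(1)$.}
Suppose $d^2=\norm{f-g}^2>100\eps$. Use Lemma~\ref{lem:ref} with $z=f$, once with $y=h=f$ and once with $y=h=g$. Except with probability $0.02+M$, both $\norm{A-f}^2$ and $\norm{A-g}^2$ are at most $0.0201d^2$. The triangle inequality rules this out, so $M\ge0.98$.
\end{proof}

\section{Conclusion}

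One adaptive sampling rule is competitive for agnostic least-squares regression over every class $F$. Its overhead is $O(\log|F|)$ at constant confidence. At high confidence and constant $C$ the overhead is constant, and the query complexity is governed by a clipped form of the Christoffel function. The loss in the approximation factor can be made arbitrarily small.

\begin{thebibliography}{99}
\small
\bibitem[Adcock(2025)]{Adc25} B.~Adcock. Optimal sampling for least-squares approximation. \emph{Found. Comput. Math.}, 25:1975--2034, 2025.
\bibitem[Adcock et~al.(2023)]{ACD23} B.~Adcock, J.~M. Cardenas, and N.~Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. \emph{NeurIPS}, 2023.
\bibitem[Chen and Price(2019)]{CP19} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
\bibitem[Chen and Rakhlin(2025)]{CR25} F.~Chen and A.~Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv preprint, 2025.
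\bibitem[Cohen and Migliorati(2017)]{CM17} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.}, 3, 2017.
\bibitem[Dasgupta(2004)]{Das04} S.~Dasgupta. Analysis of a greedy active learning strategy. \emph{NIPS}, 2004.
\bibitem[Dasgupta(2005)]{Das05} S.~Dasgupta. Coarse sample complexity bounds for active learning. \emph{NIPS}, 2005.
\bibitem[Devroye et~al.(2016)]{DLLO16} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Diakonikolas et~al.(2026)]{DKM26} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130, 2026.
\bibitem[Dinur and Steurer(2014)]{DS14} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem[Eigel et~al.(2022)]{EST22} M.~Eigel, R.~Schneider, and P.~Trunschke. Convergence bounds for empirical nonlinear least-squares. \emph{ESAIM: M2AN}, 56, 2022.
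\bibitem[Foster et~al.(2021)]{FKQR21} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Freund and Schapire(1999)]{FS99} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.}, 29, 1999.
\bibitem[Frieze and Kannan(1999)]{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem[Gajjar et~al.(2024)]{GTX24} A.~Gajjar, W.~M. Tai, X.~Xu, C.~Hegde, C.~Musco, and Y.~Li. Agnostic active learning of single index models with linear sample complexity. \emph{COLT}, 2024.
\bibitem[Heged\H{u}s(1995)]{Heg95} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem[Herold et~al.(2025)]{HNS25} M.~G. Herold, D.~Nanongkai, J.~Spoerhase, N.~Varma, and Z.~Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.
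\bibitem[Hsu and Sabato(2016)]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem[Li and Tai(2025)]{LT25} Y.~Li and W.~M. Tai. Near-optimal active regression of single-index models. \emph{ICLR}, 2025.
\bibitem[Lugosi and Mendelson(2020)]{LM20} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 22, 2020.
\bibitem[Mendelson(2015)]{Men15} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.
\bibitem[Price and Zhou(2023)]{PZ23} E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. \emph{NeurIPS}, 2023.
\bibitem[Tosh and Dasgupta(2017)]{TD17} C.~Tosh and S.~Dasgupta. Diameter-based active learning. \emph{ICML}, 2017.
\bibitem[Zhou et~al.(2025)]{ZPN25} Y.~Zhou, E.~Price, and T.~Nguyen. Near-polynomially competitive active logistic regression. \emph{AISTATS}, 2025.
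\end{thebibliography}

\appendix

\section{Query Complexity Upper Bound}

This section proves Theorems~\ref{thm:main} and~\ref{thm:char}, with $c_1=2^{16}$.

\subsection{Notation}

Let $\tau=C\eta+\eps$ and $\bar y(x)=\E Y_x$. The error is defined for every $z\in\R^X$, and
\[
\err(z)=\norm{z-\bar y}^2+\sum_x\operatorname{Var}(Y_x).
\]
We use the triangle inequalities $\sqrt{\err(f)}\le\sqrt{\err(g)}+\norm{f-g}$ and $\norm{f-g}\le\sqrt{\err(f)}+\sqrt{\err(g)}$. Let $B^*=B(f^*,80\sqrt\tau)$. Our potential is $\phi_t=\ln\lambda_t(f^*)$.

\subsection{Potential Growth}

We first check that $f^*$ rarely loses to a distant function.

\begin{lemma}\label{lem:vote}
Condition on the history before a round. For each $g\notin B^*$, the probability that $f^*$ loses to $g$ in that round is at most $1/6400$.
\end{lemma}

\begin{proof}
Since $\norm{f^*-g}^2>6400\tau$, the pair is not close. We may assume that it is covered, as otherwise $f^*$ does not lose. Write $Z=Z_{f^*g}$, $\sigma=\sigma_q(f^*,g)\ge1$ and $W=q(X)$.

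Let $L_x$ be the event $|g(x)-Y_x|\le|f^*(x)-Y_x|$. On this event, $(f^*(x)-g(x))^2\le4(f^*(x)-Y_x)^2$. Hence
\[
\sum_x\min\{Z(x),q(x)\}\Pr[L_x]\le\frac{1600C\eta}{\norm{f^*-g}^2}\le\frac14.
\]
The sign in \eqref{eq:vote} is $+1$ outside $L_x$. So each term of $V_{f^*g}$ has mean at least $(\sigma-\frac12)/W\ge\sigma/(2W)$. Its second moment is at most $\sigma/W$, because the weights in \eqref{eq:vote} lie in $[0,1]$. Chebyshev's inequality gives
\[
\Pr[V_{f^*g}\le0]\le\frac{4W}{k\sigma}\le\frac1{6400}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:growth}
In every round, $\phi_{t+1}-\phi_t\ge\frac1{800}-\ell_t(f^*)$.
\end{lemma}

\begin{proof}
Since $V_{gf}=-V_{fg}$, in every resolved pair at least one function loses to the other. The design is good, so by symmetry $\E_{f\sim\lambda_t}\ell_t(f)\ge1/400$. The total weight is therefore multiplied by at most $1-1/800\le e^{-1/800}$. The weight of $f^*$ is multiplied by $1-\ell_t(f^*)/2\ge e^{-\ell_t(f^*)}$.
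\end{proof}

\subsection{Concentration of the Potential}

\begin{lemma}\label{lem:mass}
With probability at least $1-\delta/2$, we have $\bar\lambda(B^*)\ge1/1600$.
\end{lemma}

\begin{proof}
Let $b_t=\lambda_t(\{g\notin B^*:f^*\text{ loses to }g\})$, so that $\ell_t(f^*)\le\lambda_t(B^*)+b_t$. We have $b_t\in[0,1]$, and its conditional mean given the earlier rounds is at most $1/6400$ by Lemma~\ref{lem:vote}. As $e^b\le1+2b$ on $[0,1]$, the conditional mean of $e^{b_t}$ is at most $e^{1/3200}$. Markov's inequality applied to $\exp(\sum_tb_t)$ shows that, with probability at least $1-\delta/2$,
\[
\sum_{t\le T}b_t\le\frac T{3200}+\ln\frac2\delta.
\]
Now sum Lemma~\ref{lem:growth} over $t$, using $\phi_1=-\ln N$ and $\phi_{T+1}\le0$. This gives
\[
\sum_{t\le T}\lambda_t(B^*)\ge\frac T{800}-\frac T{3200}-\ln\frac{2N}\delta\ge\frac T{1600}.\qedhere
\]
\end{proof}

\subsection{Choosing Among the Candidates}

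\begin{lemma}\label{lem:list}
Stage 2 keeps at most $1600$ functions. If $\bar\lambda(B^*)\ge1/1600$, then one of them has error at most $161^2\tau$.
\end{lemma}

\begin{proof}
The kept balls are disjoint and each has probability at least $1/1600$, which bounds their number. Under the hypothesis, $\rho(f^*)\le80\sqrt\tau$. The ball of $f^*$ meets the ball of some kept $f$ with $\rho(f)\le\rho(f^*)$, possibly $f=f^*$. So $\norm{f-f^*}\le160\sqrt\tau$, and $\sqrt{\err(f)}\le161\sqrt\tau$.
\end{proof}

We compare the candidates with a standard median-of-means estimator, which is used again in Appendix~\ref{app:sharp}.

\begin{lemma}\label{lem:est}
Let $z\in\R^X$ and $\beta>0$, and let $v_1,\dots,v_L\in\R^X$ satisfy $v_j^2\le q$ pointwise. With $O(\lceil q(X)/\beta^2\rceil\log\frac{2L}{\delta'})$ queries, one can estimate every $\ip{v_j}{\bar y-z}$ to within $\beta\sqrt{\err(z)}$, except with probability $\delta'$.
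\end{lemma}

\begin{proof}
The case $q=0$ is trivial. Otherwise draw $x\sim q/q(X)$. The variable $q(X)v_j(x)(Y_x-z(x))/q(x)$ has mean $\ip{v_j}{\bar y-z}$ and second moment at most $q(X)\err(z)$. By Chebyshev's inequality, an average of $\lceil4q(X)/\beta^2\rceil$ copies is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(L/\delta')\rceil$ such averages fails with probability at most $\delta'/L$. The same queries serve all $j$.
\end{proof}

\begin{lemma}\label{lem:select}
Given $O(1)$ functions, $O(\log\frac2{\delta'})$ queries suffice to select one whose error is at most twice the least among them, except with probability $\delta'$.
\end{lemma}

\begin{proof}
For each pair $f\ne g$, apply Lemma~\ref{lem:est} with $z=(f+g)/2$, $v=(f-g)/\norm{f-g}$, $q=v^2$ and $\beta=1/5$, dividing the failure probability among the pairs. This gives an estimate $d_{fg}$ of $\err(f)-\err(g)=-2\ip{f-g}{\bar y-z}$ with error at most
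\[
2\beta\norm{f-g}\sqrt{\err(z)}\le\beta\big(\tfrac12\norm{f-g}^2+2\err(z)\big)=\tfrac15(\err(f)+\err(g)).
\]
Put $d_{ff}=0$, and select the $f$ minimizing $\max_gd_{fg}$. The best candidate $g^*$ has $d_{g^*g}\le\frac25\err(g^*)$ for all $g$. So the selected $f$ has
\[
\tfrac45\err(f)-\tfrac65\err(g^*)\le d_{fg^*}\le\tfrac25\err(g^*).\qedhere
\]
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all pairs are close, then every $f\in F$ has error at most $2\eta+200\eps$, and no queries are made. Otherwise, by Lemmas~\ref{lem:mass}, \ref{lem:list} and~\ref{lem:select}, the output has error at most $2\cdot161^2\tau\le c_1\tau$ with probability at least $1-\delta$.

By Lemma~\ref{lem:opt}, each of the $T=O(\log\frac N\delta)$ rounds makes $O(\mu)$ queries. Stage 2 makes $O(\log\frac1\delta)$ queries in one more round, which is within the bound because $\mu=\Omega(1)$. Since $\mu\le|X|$, every step takes polynomial time.
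\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Lemma~\ref{lem:opt} gives $K=O(\mu)$, which is the two lower bounds. For the upper bound, run Algorithm~\ref{alg:main} with a good design of least mass in each round. The correctness proof applies to any good designs, and each round now makes $O(K)$ queries.
\end{proof}

\section{Sharpening the Approximation Factor}\label{app:sharp}

This section proves Theorem~\ref{thm:sharp}. Set
\[
C'=(1+\gamma)C,\qquad D=C'-1>0,\qquad \xi=\frac{\gamma}{126c_1}.
\]

\subsection{Certificates}

Fix $z\in\R^X$, let $a$ be a function of $F$ nearest to $z$, and put $r_h=\sqrt{\norm{h-z}^2+\eps}$ for $h\in F$. A \emph{certificate} at $z$ consists of a design $q$ and vectors $(v_h)_{h\in F}$ with $\norm{v_h}\le1$ and $v_h^2\le q$, such that for all $h\in F$ and $y\in\R^X$,
\begin{equation}\label{eq:cert}
\Phi_h(y):=\norm{a-y}^2-C'\norm{h-y}^2\le\eps+7\xi r_h^2+4C'r_h\ip{v_h}{y-z}.
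\end{equation}

\begin{lemma}\label{lem:cert}
For every $z$, a certificate with $q(X)\le10M_\xi+6C/\xi^2$ can be found by solving a linear program of polynomial size.
\end{lemma}

\begin{proof}
If $r_h=0$, then $h=z=a$ and \eqref{eq:cert} holds with $v_h=0$. For every other $h$, put
\[
\Lambda_h=4C'r_h,\qquad g_h=\frac{C'(h-z)-(a-z)}{2C'r_h}.
\]
Since $\norm{a-z}\le\norm{h-z}\le r_h$, we have $\norm{g_h}\le1$. Expanding the squares gives
\begin{equation}\label{eq:expand}
\Phi_h(z+\Delta)=\Phi_h(z)+\Lambda_h\ip{g_h}\Delta-D\norm\Delta^2.
\end{equation}

\paragraph{The program.}
Minimize $q(X)$ over designs $q$ subject to
\begin{equation}\label{eq:lp}
\Psi_h(q):=\Phi_h(z)+\frac{\Lambda_h^2}{4D}\sum_x\big(g_h(x)^2-q(x)\big)_+\le\eps+7\xi r_h^2\qquad\text{whenever }r_h>0.
\end{equation}
This is a linear program once each positive part gets its own variable. Given a feasible $q$, let $v_h(x)$ be $g_h(x)$ clipped to $[-\sqrt{q(x)},\sqrt{q(x)}]$. Then $\norm{v_h}\le1$, $v_h^2\le q$ and $(g_h-v_h)^2\le(g_h^2-q)_+$. By \eqref{eq:expand}, for every $\Delta$,
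\[
\Phi_h(z+\Delta)-\Lambda_h\ip{v_h}\Delta\le\Phi_h(z)+\frac{\Lambda_h^2}{4D}\norm{g_h-v_h}^2\le\Psi_h(q).
\]
So \eqref{eq:cert} holds. It remains to exhibit a feasible design of small mass.

\paragraph{A feasible design.}
Take $A$ and $q_0$ from Lemma~\ref{lem:ref} for $z$. Let $G$ be the event $\norm{A-z}^2\le2Cr_a^2$. Applying \eqref{eq:ref} with $y=z$ and $h=a$ gives $\Pr[G]\ge0.99$. On $G$ we have $\norm{A-a}^2\le6Cr_a^2$. Define
\[
q_1(x)=\frac{\E\big[\one_G\,(A(x)-a(x))^2\big]}{r_a^2},\qquad q=10q_0+\xi^{-2}q_1.
\]
If $r_a=0$, then $A=a$ on $G$, and we set $q_1=0$. In both cases $q(X)\le10M_\xi+6C/\xi^2$.

Fix $h$ with $r_h>0$, and let $E=\{x:g_h(x)^2>q(x)\}$. Then $q(E)\le\norm{g_h}^2\le1$, so $q_0(E)\le1/10$ and $q_1(E)\le\xi^2$. Let
\[
\Delta=\frac{\Lambda_h}{2D}\,g_h\one_E,\qquad y=z+\Delta.
\]
By \eqref{eq:expand},
\[
\Phi_h(y)=\Phi_h(z)+\frac{\Lambda_h^2}{4D}\sum_{x\in E}g_h(x)^2\ge\Psi_h(q).
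\]
We now bound $\Phi_h(y)$ from above. Since $y=z$ outside $E$, Lemma~\ref{lem:ref} shows that
\begin{equation}\label{eq:valid}
\norm{A-y}^2\le C\norm{h-y}^2+\eps+\xi r_h^2
\end{equation}
fails with probability at most $0.11$. By Markov's inequality, the probability that $G$ holds and $\norm{(A-a)\one_E}>2\xi r_a$ is at most $1/4$. As $0.11+0.25+0.01<1$ and $r_a\le r_h$, some value $A\in F$ satisfies both \eqref{eq:valid} and $\norm{(A-a)\one_E}\le2\xi r_h$.

Recall that $a$ is nearest to $z$ and that $\Delta$ is supported on $E$. So for this value,
\begin{align*}
\norm{a-y}^2-\norm{A-y}^2&=\norm{a-z}^2-\norm{A-z}^2+2\ip{A-a}\Delta\\
&\le4\xi r_h\norm\Delta\le4\xi r_h\big(\norm{h-y}+r_h\big)\le2\xi\norm{h-y}^2+6\xi r_h^2.
\end{align*}
Adding \eqref{eq:valid} and using $C+2\xi\le C'$ gives $\Phi_h(y)\le\eps+7\xi r_h^2$. Thus $q$ satisfies \eqref{eq:lp}.
\end{proof}

\subsection{Descent}

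\begin{algorithm}[h]
\caption{Competitive Active Regression with a Sharp Factor}\label{alg:refine}
\begin{algorithmic}
\State Let $z_1$ be the output of Algorithm~\ref{alg:main}, run with failure probability $\delta/2$.
\State $J\gets\lceil(288c_1C/\gamma)^2\rceil$ and $\beta\gets J^{-1/2}$
\For{$t=1,\dots,J$}
\State Compute a function $a_t\in F$ nearest to $z_t$ and a certificate $(q,(v_h))$ at $z_t$ (Lemma~\ref{lem:cert}).
\State Estimate each $u_{t,h}=\ip{v_h}{\bar y-z_t}$ by $\hat u_{t,h}$, using Lemma~\ref{lem:est} with $\beta$ and $\delta'=\delta/(2J)$.
\State Let $h_t$ maximize $|\hat u_{t,h}|$, and set $z_{t+1}\gets z_t+\hat u_{t,h_t}v_{h_t}$.
\EndFor
\State \Return $a_t$ for the round $t$ with the smallest $|\hat u_{t,h_t}|$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\mathcal E=c_1\tau$. With probability at least $1-\delta$, we have $\err(z_1)\le\mathcal E$ and all estimates are accurate. Assume that this happens.

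Write $u=u_{t,h_t}$ and $\hat u=\hat u_{t,h_t}$. Since $\norm{v_{h_t}}\le1$,
\[
\err(z_{t+1})\le\err(z_t)-2\hat uu+\hat u^2=\err(z_t)-u^2+(\hat u-u)^2\le(1+\beta^2)\err(z_t)-u^2.
\]
As $J\beta^2=1$, it follows that $\err(z_t)\le3\mathcal E$ throughout. So every estimate is within $2\beta\sqrt{\mathcal E}$ of its true value. Summing the display over $t$ gives $\sum_tu_{t,h_t}^2\le4\mathcal E$. Hence some round has $|u_{t,h_t}|\le2\beta\sqrt{\mathcal E}$, and therefore $|\hat u_{t,h_t}|\le4\beta\sqrt{\mathcal E}$. The last bound also holds in the round $t$ that is returned. In that round, then, $|u_{t,h}|\le6\beta\sqrt{\mathcal E}$ for every $h$.

Apply \eqref{eq:cert} in that round with $h=f^*$ and $y=\bar y$. We have $r_{f^*}^2\le2\eta+2\err(z_t)+\eps\le9\mathcal E$ and $C'\le2C$, so
\[
\norm{a_t-\bar y}^2-C'\norm{f^*-\bar y}^2\le\eps+(63\xi+144C\beta)\mathcal E\le\eps+\gamma\tau.
\]
Adding the variance of the labels and using $C'\ge1$ gives
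\[
\err(a_t)\le C'\eta+\eps+\gamma\tau\le(1+2\gamma)(C\eta+\eps).
\]

By Lemmas~\ref{lem:est} and~\ref{lem:cert}, the number of queries in the loop is
\[
O\Big(J^2\Big(M_\xi+\frac C{\gamma^2}\Big)\log\frac{NJ}\delta\Big)
=O\Big(\frac{C^4}{\gamma^4}\Big(\mu\log\frac2\gamma+\frac C{\gamma^2}\Big)\log\frac{2C}\gamma\,\log\frac N\delta\Big).
\]
This is $O((C/\gamma)^7(\mu+1)\log\frac N\delta)$. The construction in Lemma~\ref{lem:opt} does not depend on the failure probability, so the call to Algorithm~\ref{alg:main} adds $O(\mu\log\frac N\delta)$ queries.
\end{proof}

\section{Computational Lower Bound}

We reduce from \textsc{SetCover}, using the following result.

\begin{lemma}[\citealp{DS14}]\label{lem:sc}
There is a constant $c'>0$ such that it is NP-hard to approximate \textsc{SetCover} with $u$ elements and $n$ sets to within a factor $c'\log(u+n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
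Take an instance with elements $1,\dots,u$. Let $X$ be its family of $n$ sets, with $\D_X$ uniform. Let $F=\{f_0,\dots,f_u\}$, where $f_0=0$ and $f_j(x)=2^j\one_{j\in x}$. Thus $N=u+1$. Set $\delta=1/(100N)$ and $C=34n/\delta$, so that $\log(2C)=O(\log(u+n))$.

\paragraph{A cover gives an algorithm.}
Let $Q$ be a smallest cover, and let $\norm\cdot_Q$ be the norm restricted to $Q$. For $i<j$, some $x\in Q$ contains $j$, and there $f_j(x)-f_i(x)\ge2^{j-1}$. Also $\norm{f_j-f_i}^2\le n4^j$. Hence $\norm{f-g}^2\le4n\norm{f-g}_Q^2$ for all $f,g\in F$.

Query each point of $Q$ once, obtaining labels $y$, and return the $\hat f\in F$ minimizing $\norm{f-y}_Q$. By Markov's inequality, $\norm{f^*-y}_Q^2\le\eta/\delta$ with probability at least $1-\delta$. In that case $\norm{\hat f-f^*}_Q^2\le4\eta/\delta$, so
\[
\err(\hat f)\le2\eta+2\norm{\hat f-f^*}^2\le2\eta+32n\eta/\delta\le C\eta.
\]
Therefore $m^*(F,C,0,\delta)\le|Q|$.

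\paragraph{An algorithm gives a cover.}
On the labeling $f_j$ we have $\eta=0$. So an algorithm with any finite approximation factor must return $f_j$ with probability at least $1-\delta$. Run it on the labeling $f_0$. For $j\ge1$, the probability that it returns $f_0$ without querying a set that contains $j$ is at most $\delta$, since it would behave identically on $f_j$. By a union bound, the queried sets form a cover with probability at least $1-N\delta=0.99$.

Suppose the algorithm runs in polynomial time and makes at most $c\log(2C)\cdot m^*(F,C,0,\delta)$ queries. Then this cover has size at most $c\log(2C)\,|Q|$. For small enough $c$, Lemma~\ref{lem:sc} gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
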